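\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Replacing Resolvents by Extra-Gradient Steps:\\ A Transfer Principle and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
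We study when a method built on the resolvent of a monotone, $L$-Lipschitz operator in Hilbert space can be made explicit without a logarithmic inner loop. Our main result is a transfer principle. Take any nondegenerate fixed-step resolvent method with step $\theta\le\frac1{2L}$, any horizon, and any quadratic guarantee that the method satisfies on all maximal monotone operators. Then each resolvent can be replaced by two operator evaluations so that this guarantee holds with the same constants. The replacement depends on the guarantee; for the optimal Halpern iteration it yields exactly the Fast Extra-Gradient method. For $\theta\le\frac1{25L}$ we also give two rules that depend on neither the method nor the horizon. The first uses at most three evaluations per step and preserves the two inequalities behind the usual continuous time analysis. The second uses $O(\log k)$ evaluations at step $k$ and returns exact resolvents of a maximal monotone operator with the same zeros. In infinite dimensions, no deterministic rule that answers with a value of the operator taken near the query can remove this logarithm, even on average.
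\end{abstract}

\section{Introduction}

Explicit methods for monotone equations are often designed by imitating implicit ones. Let $H$ be a real Hilbert space and consider the problem
\begin{equation}\label{eq:problem}
\text{Find } x\in H:\quad M(x)=0\,,
\end{equation}
where $M\colon H\to H$ is monotone and $L$-Lipschitz continuous and has a zero. If the resolvent $J_{\theta M}:=(I+\theta M)^{-1}$ is available, the whole theory of proximal and fixed-point iterations applies to \eqref{eq:problem}. For instance, the Halpern iteration has residual $O(k^{-1})$ \cite{lieder,kim}. One can approximate each resolvent by an inner loop, but driving the errors to zero costs a logarithmic factor \cite{diak}.

Korpelevich's Extra-Gradient method (EG) \cite{korp} avoids the inner loop. Its interpretation as an inexact proximal step is classical \cite{ss,nem,ms}. That interpretation preserves the inequality between an iterate and a solution. Accelerated rates, however, also rely on inequalities between \emph{different iterates}, and these can fail for the EG operator \cite{glg}.

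The logarithm has therefore been removed method by method. Examples are the Extra-Anchored-Gradient method of Yoon and Ryu \cite{yr21}, the Fast Extra-Gradient method (FEG) of Lee and Kim \cite{lk}, and its dual \cite{yksr}; see \cite{jy,zhou} for higher-order and finite-sum oracles. Yoon and Ryu \cite{yr22} showed that several anchored methods asymptotically follow the Halpern iteration, and Chen \cite{chen} obtains a number of anchored schemes by regularizing the operator. Bo\c t and Chenchene \cite{bc} treat general anchoring parameters by reproducing in discrete time the Lyapunov analysis of the Tikhonov flow \cite{bn}. They point out that their sharpest continuous time argument is hard to reproduce, and that their rate has no explicit constant.

In this paper, we ask whether the passage from implicit to explicit can be made once and for all. We leave the implicit method unchanged and replace only its resolvent, by a subroutine that we call an \emph{emulator}. The cost depends on which monotonicity inequalities the emulator has to preserve, see Table \ref{tab:summary}. The main observation is that a proof with fixed multipliers uses only \emph{one} weighted sum of them. Gaussian elimination on the weights then dictates how to warm start an EG step and how to feed back earlier errors. The outcome is Algorithm \ref{alg:main}.

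\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Inequalities preserved} & \textbf{Step} & \textbf{Evaluations per query} & \textbf{Theorem}\\
\midrule
One prescribed weighted sum & $\theta\le 1/(2L)$ & $2$ & \ref{thm:transfer}\\
With the zeros and one earlier iterate & $\theta\le 1/(25L)$ & at most $3$ & \ref{thm:three}\\
All & $\theta\le 1/(25L)$ & $\Theta(\log k)$ & \ref{thm:exact}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Cost of emulating a resolvent. The lower bound is for $\dim H=\infty$ and for deterministic emulators that return a value of $M$ near the query.}
\label{tab:summary}
\end{table}

The idea of giving an algorithm answers that are consistent with a nearby problem appears in the transfer theorem of Kerger, Molinaro, Jiang and Basu \cite{kmjb}. Their setting is convex minimization with an inexact first-order oracle, and the loss grows with the number of queries.

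\begin{algorithm}[t]
\caption{Two-evaluation emulator}\label{alg:main}
Given $\theta\in(0,\frac1{2L}]$ and weights $w_{ij}\ge0$, $0\le i<j\le N$, compute $(\pi_{kj})$ as in Lemma \ref{lem:kron}.\\
\For{$k=1,\dots,N$}{
receive the query $y^k$ and set
\[
\left\{\begin{aligned}
\hat x^k&:=y^k+\textstyle\sum_{j=1}^{k-1}\pi_{kj}(x^j-y^j)\,,\qquad p^k:=\sum_{j=1}^{k-1}\pi_{kj}g^j\,,\\
x^k&:=\hat x^k-2\theta\big(M(\hat x^k)-p^k\big)\,,\qquad g^k:=M(x^k)\,;
\end{aligned}\right.
\]
use $u^k:=y^k-\theta g^k$ in place of $J_{\theta M}(y^k)$.}
\end{algorithm}

\subsection{Contribution}
\begin{itemize}
\item Every finite-horizon quadratic guarantee of every nondegenerate fixed-step resolvent method survives when the resolvents are replaced by Algorithm \ref{alg:main} with suitable weights, cf.~Theorem \ref{thm:transfer}. For a general maximal monotone operator, it suffices that an inner solver halves the error of its warm start, cf.~Corollary \ref{cor:inner}.
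\item For $\theta\le\frac1{25L}$, one emulator with at most three evaluations serves all methods, adaptive or not, whose analysis compares each iterate only with the zeros and with one earlier iterate, cf.~Theorem \ref{thm:three}. This gives an explicit method with flexible anchoring and an explicit constant, cf.~Corollary \ref{cor:anchor}.
\item For the same steps, $O(\log k)$ evaluations at step $k$ turn the run of an arbitrary method into an exact run on another maximal monotone operator with the same zeros, cf.~Theorem \ref{thm:exact}. The method need not be robust to errors.
\item In infinite dimensions, a deterministic emulator that preserves all the inequalities and returns values of $M$ near the queries needs $\Omega(N\log N)$ evaluations for $N$ queries in the worst case, cf.~Theorem \ref{thm:lower}.
\end{itemize}

\subsection{Background and Preliminaries}

We use the standard terminology of \cite{BC}. Three classical tools are recalled in Appendix \ref{app}. We write $t_+:=\max\{t,0\}$.

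Fix $\theta>0$. A resolvent method for a maximal monotone operator $A$ submits \emph{queries} $y^1,y^2,\dots$ and receives $u^k=J_{\theta A}(y^k)$, together with the residual $g^k=(y^k-u^k)/\theta\in A(u^k)$.

An \emph{emulator} is a deterministic procedure that receives the queries one at a time. To answer $y^k$, it evaluates $M$ at finitely many points and returns a point $x^k$ at which it has evaluated $M$. The method then continues with
\begin{equation}\label{eq:emul}
g^k:=M(x^k)\,,\qquad u^k:=y^k-\theta g^k\,.
\end{equation}
Thus a bound on $\|g^k\|$ is a bound on the true residual at a computed point. The queries are arbitrary and may depend on earlier answers.

In both settings, given a zero $x^*$, we put $u^0:=x^0:=x^*$, $g^0:=0$, and
\begin{equation}\label{eq:Q}
Q_{ij}:=\ip{g^i-g^j}{u^i-u^j}\quad\text{for }0\le i<j\,.
\end{equation}
With exact resolvents all the $Q_{ij}$ are nonnegative.

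\subsection{Analysis of Implicit Methods}

We first recall how implicit methods are analyzed, since their proofs are the input of our construction. A \emph{fixed-step method} with horizon $N$ and inputs $v^1,\dots,v^m$, such as a starting point and an anchor, has the form
\begin{equation}\label{eq:fixed}
y^k=\sum_{l=1}^m b_{kl}v^l-\sum_{j=1}^{k-1}a_{kj}g^j\,,\qquad \sum_{l=1}^m b_{kl}=1\,,\qquad 1\le k\le N\,,
\end{equation}
with real coefficients. It is \emph{nondegenerate} if $a_{k,k-1}\ne0$ for $2\le k\le N$, that is, if each query uses the latest answer.

Let $\cP$ be a linear function of the Gram matrix of $v^1-x^*,\dots,v^m-x^*,g^1,\dots,g^N$. We call $\cP\le0$ a \emph{quadratic guarantee} if it holds for the exact run on every maximal monotone operator on $\R^{m+N}$, for all inputs and all zeros $x^*$. Typical examples are $\|g^N\|^2\le\rho\|v^1-x^*\|^2$, bounds on weighted sums of squared residuals or velocities, and bounds on $\|u^N-x^*\|^2$.

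The next lemma is the duality argument of performance estimation \cite{dt,rtbg}.

\begin{lemma}[Multipliers]\label{lem:dual}
For every quadratic guarantee of a nondegenerate fixed-step method, there are weights $w_{ij}\ge0$ such that
\begin{equation}\label{eq:cert}
\cP+\sum_{0\le i<j\le N}w_{ij}Q_{ij}\le0
\end{equation}
for all vectors $x^*,v^l,g^k$ in any Hilbert space, with $y^k$ as in \eqref{eq:fixed} and $u^k=y^k-\theta g^k$.
\end{lemma}
\begin{proof}
Both $\cP$ and the $Q_{ij}$ are linear functions of the Gram matrix, which ranges over the positive semidefinite cone. Suppose that a matrix in this cone satisfies all the inequalities $Q_{ij}\ge0$, and realize it in $\R^{m+N}$. The pairs $(u^k,g^k)$, $0\le k\le N$, form a monotone set. They are the exact run on any maximal monotone extension of this set, so $\cP\le0$.

By Lemma \ref{lem:lagrange}, it remains to find a run with all $Q_{ij}>0$. Take $A=tI$ on $\R$ with $t>0$, and $v^l=1$. Then $g^k=\tau y^k$ with $\tau=t/(1+\theta t)$. By nondegeneracy, $y^k$ is a polynomial in $\tau$ of degree exactly $k-1$. Hence $0,y^1,\dots,y^N$ are distinct for all but finitely many $t$, and then $Q_{ij}=t(u^i-u^j)^2>0$.
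\end{proof}

For anchored methods, the multipliers come from the following known identity \cite{lieder,kim,hxdm}. Given an anchor $v$, put $W_k(t):=t\ip{g^k}{v-u^k}-\theta t^2\|g^k\|^2$.

\begin{lemma}[Anchoring identity]\label{lem:anchor}
If $(t+1)y^{k+1}=v+t(y^k-2\theta g^k)$, then
\[
W_{k+1}(t+1)-W_k(t)=t(t+1)Q_{k,k+1}\,.
\]
Moreover, $W_1(1)=0$ if $y^1=v$.
\end{lemma}
\begin{proof}
Let $z:=\theta\big((t+1)g^{k+1}+tg^k\big)$. The hypothesis can be written in the two forms
\[
t(u^{k+1}-u^k)=v-u^{k+1}-z\,,\qquad (t+1)(u^{k+1}-u^k)=v-u^k-z\,.
\]
Pair the first with $(t+1)g^{k+1}$ and the second with $tg^k$, and subtract. The last claim follows from $v-u^1=\theta g^1$.
\end{proof}

\section{A General Framework for Explicit Emulation}

By Lemma \ref{lem:dual}, a guarantee survives as soon as $\sum w_{ij}Q_{ij}\ge0$. We first split such a sum into one term per query. We then show that one EG step controls each term.

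\subsection{Technical Lemmas}

The first lemma is the star--mesh transformation, or Kron reduction, of electrical networks \cite{db}.

\begin{lemma}[Elimination]\label{lem:kron}
Let $w_{ij}\ge0$ for $0\le i<j\le N$. There are numbers $d_k\ge0$ and probability vectors $(\pi_{kj})_{0\le j<k}$, $1\le k\le N$, such that for all $g^0,\dots,g^N,c^0,\dots,c^N\in H$,
\begin{equation}\label{eq:kron}
\sum_{i<j}w_{ij}\ip{g^i-g^j}{c^i-c^j}=\sum_{k=1}^N d_k\Big\langle g^k-\sum_{j<k}\pi_{kj}g^j,\;c^k-\sum_{j<k}\pi_{kj}c^j\Big\rangle\,.
\end{equation}
\end{lemma}
\begin{proof}
Set $d_N:=\sum_{j<N}w_{jN}$ and $\pi_{Nj}:=w_{jN}/d_N$. If $d_N=0$, put all the mass on $j=0$. With $\bar g:=\sum_j\pi_{Nj}g^j$ and $\bar c:=\sum_j\pi_{Nj}c^j$, expanding both sides shows that
\[
\sum_{j<N}\pi_{Nj}\ip{g^N-g^j}{c^N-c^j}=\ip{g^N-\bar g}{c^N-\bar c}+\sum_{i<j<N}\pi_{Ni}\pi_{Nj}\ip{g^i-g^j}{c^i-c^j}\,.
\]
So the left side of \eqref{eq:kron} is the term $k=N$ plus a sum of the same type with horizon $N-1$ and nonnegative weights $w_{ij}+d_N\pi_{Ni}\pi_{Nj}$. Induction concludes the proof.
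\end{proof}

Given $\hat x,p\in H$, we call a pair $(x,g)$ \emph{admissible for $(\hat x,p)$} if
\begin{equation}\label{eq:adm}
4\theta\ip{g-p}{\hat x-x-\theta(g-p)}=\|x-\hat x\|^2-\|x-\hat x+2\theta(g-p)\|^2\ge0\,.
\end{equation}
The equality is an identity. The inequality is a relative error criterion of Solodov--Svaiter type \cite{ss} for the operator shifted by $p$. Item (ii) below is based on Tseng's step \cite{tseng}.

\begin{lemma}[Admissible steps]\label{lem:step}
Let $A$ be maximal monotone. The pair $(x,g)$ is admissible for $(\hat x,p)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\theta\le\frac1{2L}$, $x=\hat x-2\theta(M(\hat x)-p)$ and $g=M(x)$.
\item[(ii)] $\theta\le\frac1{2L}$, $x=J_{2\theta A}\big(\hat x-2\theta(M(\hat x)-p)\big)$ and $g=\frac{\hat x-x}{2\theta}+p-M(\hat x)+M(x)$. Here $g\in(A+M)(x)$.
\item[(iii)] $\theta>0$, $g\in A(x)$ and $\|x+2\theta g-\hat y\|\le\frac12\|\hat x-J_{2\theta A}(\hat y)\|$, where $\hat y:=\hat x+2\theta p$.
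\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta:=x-\hat x+2\theta(g-p)$. In (i) and (ii) we have $\delta=2\theta(M(x)-M(\hat x))$, so $\|\delta\|\le\|x-\hat x\|$. In (iii) we have $x=J_{2\theta A}(\hat y+\delta)$. Since the resolvent is nonexpansive, $\|x-\hat x\|\ge\|\hat x-J_{2\theta A}(\hat y)\|-\|\delta\|\ge\|\delta\|$.
\end{proof}

\subsection{Main Transfer Result}

\begin{theorem}[Transfer principle]\label{thm:transfer}
Let $0<\theta\le\frac1{2L}$.
\begin{enumerate}
\item[(i)] For all weights $w_{ij}\ge0$, all queries $y^1,\dots,y^N$ and all $x^*\in\zer M$, the answers of Algorithm \ref{alg:main} satisfy $\sum_{i<j}w_{ij}Q_{ij}\ge0$.
\item[(ii)] Let $\cP\le0$ be a quadratic guarantee of a nondegenerate fixed-step method with horizon $N$. There are weights, depending only on $\theta$, the method and $\cP$, with the following property. Run with Algorithm \ref{alg:main}, the method makes $2N$ evaluations and satisfies $\cP\le0$, with $g^k=M(x^k)$, for every monotone $L$-Lipschitz operator $M$ on any Hilbert space, all inputs and all $x^*\in\zer M$.
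\end{enumerate}
\end{theorem}
\begin{proof}
Let $c^k:=u^k-x^k$. Then $c^0=g^0=0$ and $c^k=y^k-x^k-\theta g^k$ for $k\ge1$. The definitions of $\hat x^k$ and $p^k$ give
\[
c^k-\sum_{j<k}\pi_{kj}c^j=\hat x^k-x^k-\theta(g^k-p^k)\,.
\]
Writing $u^k=x^k+c^k$ and applying Lemma \ref{lem:kron}, we obtain
\begin{equation}\label{eq:master}
\sum_{i<j}w_{ij}Q_{ij}=\sum_{i<j}w_{ij}\ip{g^i-g^j}{x^i-x^j}+\sum_{k=1}^Nd_k\ip{g^k-p^k}{\hat x^k-x^k-\theta(g^k-p^k)}\,.
\end{equation}
The first sum on the right is nonnegative because every pair $(x^k,g^k)$, $0\le k\le N$, lies in $\gra M$. The second is nonnegative by Lemma \ref{lem:step}(i). This proves (i). For (ii), take the weights of Lemma \ref{lem:dual} and combine \eqref{eq:cert} with (i).
\end{proof}

The Lipschitz property entered only through admissibility. The principle therefore applies to inexact proximal methods in general.

\begin{corollary}[Constant inner accuracy suffices]\label{cor:inner}
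Let $B$ be any maximal monotone operator with a zero, and let $\theta>0$. In Algorithm \ref{alg:main}, let $(x^k,g^k)\in\gra B$ be any pair that is admissible for $(\hat x^k,p^k)$. Then the inequalities in Theorem \ref{thm:transfer} hold for all $x^*\in\zer B$. In particular, each query can be answered
\begin{enumerate}
\item[(a)] by one call of an inner solver that meets the criterion of Lemma \ref{lem:step}(iii);
\item[(b)] by two evaluations of $M$ and one resolvent of $A$, if $B=A+M$ and $\theta\le\frac1{2L}$;
\item[(c)] by $2\lceil4+8\theta L\rceil$ evaluations of $M$, if $B=M$ and $\theta$ is arbitrary.
\end{enumerate}
\end{corollary}
\begin{proof}
Identity \eqref{eq:master} is unchanged, and (a) and (b) follow from Lemma \ref{lem:step}. For (c), the operator $x\mapsto x+2\theta M(x)-\hat y$ is monotone and $(1+2\theta L)$-Lipschitz, and its zero is $J_{2\theta M}(\hat y)$. Apply to it $\lceil4+8\theta L\rceil$ iterations of the method \eqref{eq:feg} below, with the largest allowed step and anchor $\hat x$. By \eqref{eq:fegrate}, the output satisfies Lemma \ref{lem:step}(iii).
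\end{proof}

\begin{remark}
The emulator in Theorem \ref{thm:transfer}(ii) depends in general on the horizon and on the guarantee. The weights can be taken from any existing proof, or computed by semidefinite programming. The memory requirement is determined by the sparsity of $(\pi_{kj})$.
\end{remark}

\subsection{Choices of the Weights}

\paragraph{Star:} If only the weights $w_{0k}$ are nonzero, then $\pi_{k0}=1$ and $g^k=M(y^k-2\theta M(y^k))$. The method $y^{k+1}=y^k-2\theta g^k$ becomes EG with step $2\theta$. This is the classical case.

\paragraph{Path:} Consider the Halpern iteration $y^1=v$, $y^{k+1}=\frac1{k+1}v+\frac k{k+1}(y^k-2\theta g^k)$. By Lemma \ref{lem:anchor},
\[
\sum_{k=1}^{N-1}k(k+1)Q_{k,k+1}+NQ_{0N}=N\ip{g^N}{v-x^*}-\theta N^2\|g^N\|^2\,.
\]
Eliminating the index $N$ gives $\pi_{N,N-1}=\frac{N-1}N$, $\pi_{N0}=\frac1N$ and the new weight $w_{0,N-1}=N-1$. The pattern repeats, so the emulator does not depend on $N$. The variables $y^k$ cancel, and Algorithm \ref{alg:main} becomes
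\begin{equation}\label{eq:feg}
\hat x^{k+1}=\tfrac1{k+1}v+\tfrac k{k+1}\big(x^k-2\theta M(x^k)\big)\,,\qquad x^{k+1}=\tfrac1{k+1}v+\tfrac k{k+1}x^k-2\theta M(\hat x^{k+1})\,.
\end{equation}
For $\theta=\frac1{2L}$ this is exactly FEG, and Theorem \ref{thm:transfer}(i) returns the bound of \cite{lk},
\begin{equation}\label{eq:fegrate}
\|M(x^N)\|\le\frac{2L\|v-x^*\|}N\,.
\end{equation}
Infinitely many fixed-step methods share the guarantee of the Halpern iteration \cite{yksr}. By Theorem \ref{thm:transfer}(ii), every nondegenerate one has an explicit counterpart that satisfies \eqref{eq:fegrate}.

\paragraph{Unknown weights:} Adaptive methods have no multipliers fixed in advance, and proofs of convergence of the iterates use infinitely many inequalities separately. The analysis of the Tikhonov flow in \cite{bn,bc} needs only two kinds of them, namely $\ip{M(x)}{x-x^*}\ge0$ and $\ip{\frac d{dt}M(x)}{\dot x}\ge0$. Their discrete forms $Q_{0k}\ge0$ and $Q_{k-1,k}\ge0$ can all be preserved at once.

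Put $e^0:=0$ and $e^k:=x^k+2\theta g^k-y^k$. Then $u^k=x^k+\theta g^k-e^k$, and the monotonicity of $M$ gives
\begin{equation}\label{eq:lip}
\|e^i-e^j\|\le\theta\|g^i-g^j\|\quad\Longrightarrow\quad Q_{ij}\ge0\,.
\end{equation}

\begin{theorem}\label{thm:three}
Let $0<\theta\le\frac1{25L}$. Suppose that each query $y^k$ comes with an index $j(k)\in\{0,\dots,k-1\}$, for instance $j(k)=k-1$. There is an emulator that makes at most three evaluations per query and satisfies, for all $k\ge1$ and all $x^*\in\zer M$,
\[
Q_{0k}\ge0\,,\qquad Q_{j(k),k}\ge0\,,\qquad\|x^k-y^k\|\le3\theta\|g^k\|\,.
\]
\end{theorem}
\begin{proof}
Replacing $M$ by $\theta M$, we may assume $\theta=1$ and $L\le\frac1{25}$. Write $j=j(k)$. By \eqref{eq:lip}, it suffices to ensure inductively that
\begin{equation}\label{eq:inv}
\|e^k\|\le\tfrac14\|g^k\|\qquad\text{and}\qquad\|e^k-e^j\|\le\|g^k-g^j\|\,.
\end{equation}
Evaluate $g':=M(x')$ at $x':=y^k-2g^j+e^j$, and let $r:=\|g'-g^j\|$.

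\emph{Case $\|g'\|\ge r$.} Let $e'$ be the nonnegative multiple of $e^j$ with norm $(\|e^j\|-r/2)_+$, and return $x^k:=y^k-2g'+e'$. Then $\|x^k-x'\|\le2.5r$, so $\|g^k-g'\|\le0.1r$. Since $e^k=e'+2(g^k-g')$,
\[
\|e^k-e^j\|\le0.7r\le0.9r\le\|g^k-g^j\|\,.
\]
If $e'=0$, then $\|e^k\|\le0.2r$ and $\|g^k\|\ge0.9r$. If $e'\neq0$, then $\|e^k\|\le\|e^j\|-0.3r\le\frac14(\|g^j\|-1.2r)$ and $\|g^k\|\ge\|g^j\|-1.1r$. Either way \eqref{eq:inv} holds.

\emph{Case $\|g'\|<r$.} Evaluate $g'':=M(y^k)$ and return $x^k:=y^k-2g''$. Then $\|g^k-g''\|\le0.08\|g''\|$ and $e^k=2(g^k-g'')$, so $\|e^k\|\le0.16\|g''\|\le\frac14\|g^k\|$. Moreover $\|g^j\|\le2r$, whence $\|x'-y^k\|\le4.5r$, $\|g''-g'\|\le0.18r$ and $\|g''\|\le1.18r$. It follows that $\|g^k-g''\|\le0.1r$, and
\[
\|e^k-e^j\|\le0.2r+0.5r\le r-0.18r-0.1r\le\|g^k-g^j\|\,.\qedhere
\]
\end{proof}

As an illustration, run the following iteration with this emulator and $j(k)=k-1$:
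\begin{equation}\label{eq:flex}
y^1=v\,,\qquad y^{k+1}=\varepsilon^kv+(1-\varepsilon^k)(y^k-2\theta g^k)\,,\qquad\varepsilon^k\in(0,1]\,.
\end{equation}
Let $\phi^k:=\ip{g^k}{v-u^k}/(\theta\|g^k\|^2)$, with $\phi^k:=+\infty$ if $g^k=0$.

\begin{corollary}[Flexible anchoring]\label{cor:anchor}
Let $0<\theta\le\frac1{25L}$, and choose the $\varepsilon^k$ in any way, possibly adaptively, such that $1/\varepsilon^k\le1+\phi^k$ for all $k$. Then
\begin{equation}\label{eq:flexrate}
\phi^{k+1}\ge\frac1{\varepsilon^k}\qquad\text{and}\qquad\|M(x^{k+1})\|\le\frac{\varepsilon^k}\theta\dist(v,\zer M)\quad\text{for all }k\ge1\,.
\end{equation}
The hypothesis holds whenever $\varepsilon^1\ge\frac12$ and $1/\varepsilon^{k+1}-1/\varepsilon^k\le1$ for all $k$. If, in addition to the hypothesis, $\varepsilon^k\to0$ and $\sum_k\varepsilon^k=+\infty$, then $(x^k)_k$ converges strongly to the projection of $v$ onto $\zer M$.
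\end{corollary}
\begin{proof}
Let $x^*$ be this projection and $t:=1/\varepsilon^k-1$. Since $0\le t\le\phi^k$, we have $W_k(t)\ge0$, and Lemma \ref{lem:anchor} gives $W_{k+1}(t+1)\ge0$. Together with $Q_{0,k+1}\ge0$, this reads
\[
\frac\theta{\varepsilon^k}\|g^{k+1}\|^2\le\ip{g^{k+1}}{v-u^{k+1}}\le\ip{g^{k+1}}{v-x^*}\,,
\]
which proves \eqref{eq:flexrate}. The sufficient condition follows by induction from $\phi^1\ge1$.

Next, $Q_{0k}\ge0$ means that $\|y^k-2\theta g^k-x^*\|\le\|y^k-x^*\|$. Hence $(y^k)_k$ is bounded and
\[
\|y^{k+1}-x^*\|^2\le(1-\varepsilon^k)\|y^k-x^*\|^2+2\varepsilon^k\ip{v-x^*}{y^{k+1}-x^*}\,.
\]
If $\varepsilon^k\to0$, then $M(x^k)\to0$ and $x^k-y^k\to0$. As $M$ is maximal monotone, all weak cluster points of $(y^k)_k$ are zeros, so $\limsup_k\ip{v-x^*}{y^k-x^*}\le0$. Lemma \ref{lem:xu} completes the proof.
\end{proof}

\begin{remark}
The choice $\varepsilon^k=\frac\alpha{k+\alpha}$ is allowed for every $\alpha\ge1$. This includes the critical value $\alpha=1$, at which the analysis of \cite{bc} falls short of $O(k^{-1})$, although \eqref{eq:flex} is not the same algorithm as theirs. As long as $g^k\ne0$, one may also take $1/\varepsilon^k=1+\phi^k$. This gives an explicit version of the adaptive anchoring rule of \cite{hxdm}; see also \cite{spr}.
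\end{remark}

\section{Exact Emulation}

We now ask for all the inequalities $Q_{ij}\ge0$ at once. No information about the method or its analysis is then needed.

\subsection{An Upper Bound}

In view of \eqref{eq:lip}, we make $e^k$ a Lipschitz function of $g^k$. The required accuracy is relative to the distance from $g^k$ to the earlier residuals, which can be arbitrarily small. The next lemma removes any dependence on this distance. It uses a halving argument familiar from nearest neighbor search \cite{kl}.

\begin{lemma}[Warm start]\label{lem:search}
Let $\Phi\colon H\to H$ be $\frac18$-Lipschitz with fixed point $\bar g$, and let $S\subset H$ be finite and nonempty. With at most $1+\log_2|S|$ evaluations of $\Phi$, one can find $p\in S$ such that $\|\Phi(p)-p\|\le10\dist(\bar g,S)$.
\end{lemma}
\begin{proof}
Start with $S':=S$. Among the closed balls that are centered in $S'$ and contain more than half of $S'$, choose one of least radius $r_0$, and let $p$ be its center. Compute $r:=\|\Phi(p)-p\|$. If $r=0$, return $p$. Otherwise keep only the points of $S'$ within distance $r/4$ of $\Phi(p)$, and repeat until $S'$ is empty.

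At most half of the points are kept in each round. Indeed, if more were kept, one of them would lie in the chosen ball, giving $r_0\ge3r/4$. But the kept points are within $r/2$ of each other, so minimality would give $r_0\le r/2$.

In every round, $\|\Phi(p)-\bar g\|\le r/7$. In the round that discards a point of $S$ nearest to $\bar g$, we therefore have $\dist(\bar g,S)\ge r/4-r/7\ge r/10$. Return the tested point with the smallest $r$.
\end{proof}

\begin{theorem}[Exact emulation]\label{thm:exact}
Let $0<\theta\le\frac1{25L}$. There is an emulator that makes $O(\log(k+1))$ evaluations at the $k$-th query, with an absolute constant, and has the following property. For every sequence of queries there is a maximal monotone operator $B$ with $\zer B=\zer M$ such that
\[
u^k=J_{\theta B}(y^k)\quad\text{and}\quad\|x^k-y^k\|\le3\theta\|g^k\|\quad\text{for all }k\ge1\,.
\]
\end{theorem}
\begin{proof}
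Assume again that $\theta=1$. Starting from $E_0:=0$, we construct maps $E_k\colon H\to H$ with Lipschitz constant at most $1-\frac1{k+1}$ such that $E_k(g^j)=e^j$ for $0\le j\le k$.

Given $y^k$, the map $\Phi(p):=M(y^k-2p+E_{k-1}(p))$ has Lipschitz constant at most $\frac3{25}<\frac18$. Let $\bar g$ be its fixed point, $S:=\{g^0,\dots,g^{k-1}\}$ and $d:=\dist(\bar g,S)$. Take $p$ from Lemma \ref{lem:search} and the least integer $n$ with $8^n\ge60k(k+1)$. Put $q:=\Phi^n(p)$ and return $x^k:=y^k-2q+E_{k-1}(q)$. Then $g^k=\Phi(q)$ and
\[
\|g^k-q\|\le10\cdot8^{-n}d\,,\qquad\|g^k-\bar g\|\le\tfrac17\|g^k-q\|\le\tfrac d2\,.
\]
Thus $d':=\dist(g^k,S)\ge d/2$. The vector $\delta:=e^k-E_{k-1}(g^k)=E_{k-1}(q)-E_{k-1}(g^k)+2(g^k-q)$ satisfies
\[
\|\delta\|\le3\|g^k-q\|\le\frac{d'}{k(k+1)}\,.
\]
If $d'=0$, set $E_k:=E_{k-1}$. Otherwise set $E_k(z):=E_{k-1}(z)+(1-\|z-g^k\|/d')_+\,\delta$. The added term vanishes on $S$ and is $\frac1{k(k+1)}$-Lipschitz, so $E_k$ is as required.

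Since $0\in S$, we have $\|E_k(z)-E_{k-1}(z)\|\le\frac{\|z\|}{k(k+1)}$. Hence the $E_k$ converge pointwise to a nonexpansive map $E$ with $E(g^k)=e^k$ for all $k\ge0$. Define
\[
\gra B:=\big\{\big(x+M(x)-E(M(x)),\,M(x)\big):x\in H\big\}\,.
\]
This operator is monotone, by the computation behind \eqref{eq:lip}. For every $y$, the contraction $p\mapsto M(y-2p+E(p))$ has a fixed point, so $I+B$ is surjective and $B$ is maximal monotone. Finally, $E(0)=0$ gives $\zer B=\zer M$, and $(u^k,g^k)\in\gra B$. The bound on $x^k-y^k=e^k-2g^k$ follows from $\|e^k\|\le\|g^k\|$.
\end{proof}

Consequently, any statement about the iterates, the residuals and the zero set that holds for a resolvent method on all maximal monotone operators also holds for its emulated run. This covers weak or strong convergence, the identity of the limit, and residual rates.

\subsection{An Infinite Dimensional Lower Bound}

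\begin{theorem}\label{thm:lower}
Let $\dim H=\infty$ and $\theta,L,C>0$. Suppose that an emulator satisfies
\begin{equation}\label{eq:req}
\|x^k-y^k\|\le C\theta\|g^k\|\quad\text{for }k\ge1\,,\qquad Q_{ij}\ge0\quad\text{for }1\le i<j\,,
\end{equation}
for every monotone $L$-Lipschitz operator $M\colon H\to H$ with a zero and every sequence of queries. Then, for all sufficiently large $N$, there are such an operator and $N$ queries on which it makes at least $cN\log N$ evaluations. Here $c>0$ depends only on $\theta L$ and $C$.
\end{theorem}

The first half of the queries makes the emulator commit to a finely sampled curve in a plane. Each remaining query forces it to intersect this curve with the graph of a new unknown function.

\begin{proof}
By scaling, assume $\theta=1$. It suffices to treat $N=2n+1$ with $n$ large. Put
\[
U:=4C\,,\qquad V:=U+2\,,\qquad\lambda:=\min\{\tfrac L4,\tfrac1{4V}\}\,,\qquad\delta:=n^{-3}\,.
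\]
Constants in $O(\cdot)$ depend only on $L$ and $C$.

We reveal the operator gradually. At every moment, the values revealed so far will agree with a monotone $4\lambda$-Lipschitz operator that vanishes at $0$ and has norm at most $2$ at the queries. If the emulator ever exceeds $n^2$ evaluations, we fix such an operator and are done. So assume that it does not. By \eqref{eq:req}, the answer $x$ to a query $y$ satisfies $\|x-y\|\le C(2+4\lambda\|x-y\|)$, and hence
\begin{equation}\label{eq:near}
\|x-y\|\le U\,.
\end{equation}

\smallskip
\emph{Step 1: The first $n+1$ queries.} Choose orthonormal vectors $\be,f_0,\dots,f_n$, and set
\[
D:=\frac{\sqrt{n+1}}\delta\,,\qquad\gamma_j:=\frac jn\,,\qquad a:=\frac1D\sum_{j=0}^n\gamma_jf_j\,,\qquad Sx:=\ip ax\be-\ip\be xa\,.
\]
The operator $S$ is skew and $\|S\|\le\delta$. Submit the queries $y_j:=Df_j$, $0\le j\le n$. They satisfy $Sy_j=\gamma_j\be$.

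We answer an evaluation at $x$ by $Sx+R(x)$. The map $R$ is defined on the finite set $X$ that consists of $0$ and the points evaluated so far. We require $R(0)=0$ and:
\begin{enumerate}
\item[(a)] $\ip{R(x)-R(x')}{x-x'}>\frac D\delta\|R(x)-R(x')\|^2$ for distinct $x,x'\in X$;
\item[(b)] the vectors $R(x)$, $x\in X\setminus\{0\}$, together with $\be,f_0,\dots,f_n$, are linearly independent.
\end{enumerate}
Condition (a) says that $I-\frac{2D}\delta R$ has Lipschitz constant less than $1$ on $X$. By Lemma \ref{lem:kirsz}, it can be maintained at a new point, and a small perturbation in a new direction then maintains (b). The same lemma extends $R$ to a monotone $\frac\delta D$-Lipschitz operator on $H$, so the revealed values are consistent as promised.

From now on, $X$ is the set obtained at the end of this step. Let $x_j$ be the answer to $y_j$ and $g_j$ its value. Put $r_j:=\ip\be{x_j-y_j}\in[-U,U]$ and $\tilde\be:=\be-\frac1D\sum_jr_jf_j$. By \eqref{eq:near},
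\begin{equation}\label{eq:old}
R(x_j)=O(\delta)\,,\qquad g_j=\gamma_j\be+O(\delta)\,,\qquad\tilde\be=\be+O(\delta)\,,\qquad\ip{\tilde\be}{x_j}=O(\delta)\,.
\end{equation}
The curve mentioned above is the graph of
\[
\Gamma(r):=\min_{0\le j\le n}\{\gamma_j+(r_j-r)_+\}\,.
\]
This function is nonincreasing and $1$-Lipschitz, with $\Gamma(U)=0$ and $\Gamma(-U-1)\ge1$.

\smallskip
\emph{Step 2: A family of operators on $\R^3$.} Let $m_0(r):=\frac12+\lambda r$ on $[-V,V]$, extended continuously by constants. Let $\cF$ be the set of continuous piecewise affine functions that equal $m_0$ outside $(-V,V)$ and have slopes in $[\frac\lambda2,\frac{3\lambda}2]$ on $[-V,V]$. Their values lie in $[\frac14,\frac34]$.

Given $m_1,\dots,m_n\in\cF$, define $F\colon\R^2\to\R^2$ as follows. Set $F(r,k):=(m_k(r),k/\lambda)$ for $k=1,\dots,n$. Let $F(r,t)$ be affine in $t$ between consecutive integers, and constant in $t$ for $t\le1$ and for $t\ge n$. On $[-V,V]\times[1,n]$ we have, almost everywhere,
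\[
\partial_1F_1\ge\tfrac\lambda2\,,\qquad|\partial_2F_1|\le\tfrac12\,,\qquad\partial_1F_2=0\,,\qquad\partial_2F_2=\tfrac1\lambda\,.
\]
Outside this rectangle the Jacobian is diagonal and nonnegative. Its symmetric part is thus positive semidefinite almost everywhere, and $F$ is monotone.

We homogenize $F$ as in Andersen and Ye \cite{ay}. For $Z=(s,\zeta)\in(0,+\infty)\times\R^2$ and $\rho:=\zeta/s$, let
\[
\Psi(Z):=\big(-\ip\zeta{F(\rho)},\;sF(\rho)\big)\,.
\]
Direct computation gives
\begin{equation}\label{eq:hom}
\ip{\Psi(Z)}Z=0\,,\qquad\ip{\Psi(Z)-\Psi(Z')}{Z-Z'}=ss'\ip{F(\rho)-F(\rho')}{\rho-\rho'}\ge0\,.
\end{equation}
The partial derivatives of $\Psi$ are signed sums of terms $F_i(\rho)$ and of terms $\partial_jF_i(\rho)$ multiplied by $1$, $\rho_i$, $\rho_j$ or $\rho_i\rho_j$. They are bounded, because $\partial_jF_i(\rho)=0$ unless $|\rho_i|,|\rho_j|\le\max\{V,n\}$. Hence $\Psi$ is $K$-Lipschitz, where $K$ depends on $n$ but not on the $m_k$. Its continuous extension to $s=0$ does not depend on the $m_k$ either, and
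\begin{equation}\label{eq:bdry}
\Psi(0,\xi,0)=\big(-\xi\,m_0(V\sign\xi),\,0,\,0\big)\,.
\end{equation}

For $Z=(s,\zeta)\in\R^3$, write $Z^+:=(s_+,\zeta)$ and $Z^-:=Z-Z^+$. For $\eta>0$, set
\[
\hat\Psi(Z):=\Psi(Z^+)+\eta Z^++\frac{K^2}\eta Z^-\,.
\]
This operator is Lipschitz and monotone on $\R^3$. Indeed, for differences $\Delta$ between two points we have $\ip{\Delta Z^+}{\Delta Z^-}\ge0$, and so
\[
\ip{\Delta\hat\Psi}{\Delta Z}\ge-K\|\Delta Z^+\|\|\Delta Z^-\|+\eta\|\Delta Z^+\|^2+\frac{K^2}\eta\|\Delta Z^-\|^2\ge0\,.
\]

\smallskip
\emph{Step 3: The operator and the last $n$ queries.} Choose orthonormal $f',f''$ that are orthogonal to $\be$, to the $f_j$, to $X$ and to $R(X)$. For $D'>0$, define
\[
Tx:=\Big(\frac{\ip{f'}x}{D'},\;\ip{\tilde\be}x,\;\frac{\ip{f''}x}{D'}\Big)\,,\qquad G:=T^*\circ\hat\Psi\circ T\,.
\]
Then $G$ is monotone and $G(0)=0$. By \eqref{eq:bdry}, its values on $X$ do not depend on the $m_k$. They lie in the span of $\tilde\be$ and $f'$, and they tend to zero as $\eta\to0$ and $D'\to+\infty$.

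Fix a sufficiently small $\eta\le\delta/n^2$, and then a sufficiently large $D'$, so that the following hold for all choices of the $m_k$.
\begin{itemize}
\item On $X$, we have $\|G\|\le\delta$, and $R':=R-G$ satisfies (a).
\item $G$ is $2\lambda$-Lipschitz. This is possible because the only part of its derivative that is not divided by $D'$ has norm at most $(\frac{3\lambda}2+\eta)\|\tilde\be\|^2$.
\item If $Ty=(1,0,k)$ with $k\in\{1,\dots,n\}$, $\|x-y\|\le U$ and $Tx=(s,\xi,\omega)$, then
\begin{equation}\label{eq:new}
|s-1|+|\omega/s-k|\le\delta\,,\qquad G(x)=m_k(\xi/s)\,\be+O(\delta)\,.
\end{equation}
\end{itemize}

By (b), the vectors $R'(x)$, $x\in X\setminus\{0\}$, together with $\be,f_0,\dots,f_n,f',f''$, are linearly independent. We can therefore choose $y'$ orthogonal to $\be,f_0,\dots,f_n,f''$ such that $\ip{f'}{y'}=D'$ and
\begin{equation}\label{eq:choice}
\ip{R'(x)}{x-y'}=U\|R'(x)\|+\tfrac1\lambda\|R'(x)\|^2\quad\text{for all }x\in X\,.
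\end{equation}
The last queries are $y'_k:=y'+kD'f''$, $1\le k\le n$. They satisfy $Ty'_k=(1,0,k)$ and $Sy'_k=0$. Since $f''\perp R'(X)$, they also satisfy \eqref{eq:choice} in place of $y'$.

Let $B_k$ be the closed ball of radius $U$ around $y'_k$. These balls are disjoint from $X$ by \eqref{eq:new}. Set $R':=0$ on them. By (a) and \eqref{eq:choice}, $R'$ is $\frac1\lambda$-cocoercive on $X\cup\bigcup_kB_k$. Extend it to $H$ by Lemma \ref{lem:kirsz}, independently of the $m_k$, and define
\[
M:=S+G+R'\,.
\]
For all choices of the $m_k$, this operator is monotone and $4\lambda$-Lipschitz, vanishes at $0$, and reproduces the answers of Step 1. It has norm at most $2$ at all the queries.

\smallskip
\emph{Step 4: What a correct answer must achieve.} Let $x\in B_k$ be the answer to $y'_k$. Write $Z:=Tx=(s,\xi,\omega)$, $r:=\xi/s$ and $\gamma:=m_k(r)$. By \eqref{eq:old} and \eqref{eq:new},
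\[
M(x)=\gamma\be+O(\delta)\,,\qquad\ip\be{x-y'_k}=r+O(\delta)\,.
\]
We claim that
\begin{equation}\label{eq:tight}
\ip{M(x)-g_j}{x-x_j}=O(\delta)\quad\text{for all }0\le j\le n\,.
\end{equation}
The skew operator $S$ contributes zero. The contribution of $R'$ is $\ip{R'(x_j)}{x_j-x}$, which is $O(\delta)$ by \eqref{eq:old} and \eqref{eq:choice}. For $G$, let $Z_j:=Tx_j=(0,O(\delta),0)$. By \eqref{eq:hom} and \eqref{eq:bdry}, its contribution is
\[
-\ip{\Psi(Z)}{Z_j}-\ip{\Psi(Z_j)}Z+\eta\|Z-Z_j\|^2=O(\delta)+O(\eta n^2)=O(\delta)\,.
\]
This proves \eqref{eq:tight}.

Now \eqref{eq:req} requires $\|M(x)-g_j\|^2\le\ip{M(x)-g_j}{y'_k-y_j}$. Substitute $y'_k-y_j=(x-x_j)-(x-y'_k)+(x_j-y_j)$ and use \eqref{eq:tight}. For large $n$, we get
\begin{equation}\label{eq:curve}
(\gamma-\gamma_j)(\gamma-\gamma_j+r-r_j)\le O(\delta)<n^{-2}\quad\text{for all }j\,.
\end{equation}
If $\gamma\ge\Gamma(r)+\frac1n$, take $j$ attaining the minimum in $\Gamma(r)$. Both factors in \eqref{eq:curve} are then at least $\frac1n$, a contradiction. If $\gamma\le\Gamma(r)-\frac3n$, take $j$ with $\frac1n\le\gamma_j-\gamma\le\frac2n$. Then $\gamma_j<\Gamma(r)$, which forces $r_j>r$. Both factors are at most $-\frac1n$, again a contradiction. Therefore
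\begin{equation}\label{eq:root}
|m_k(r)-\Gamma(r)|<\frac3n\,.
\end{equation}

\smallskip
\emph{Step 5: Choosing the $m_k$.} Say that an evaluation at $x$, with $Tx=(s,\xi,\omega)$, \emph{probes $m_k$ at $\xi/s$} if $s>0$ and $m_k$ has positive weight in the interpolation defining $F(\xi/s,\omega/s)$. An evaluation probes at most two functions, and its result depends on the $m_k$ only through the probed values. By \eqref{eq:new}, the point $r$ in \eqref{eq:root} has been probed for $m_k$.

For each $k$ separately, we maintain the following property after $t$ probes. There is an interval $I_t=[z_t-\ell_t,z_t+\ell_t]\subset[-V,V]$, with $\ell_t:=(\lambda/16)^t$, which contains no probed point and on which
\begin{equation}\label{eq:line}
m_k(r)=\Gamma(z_t)+\lambda(r-z_t)\,.
\end{equation}
Initially $m_k:=m_0$, and $z_0\in[-U-1,U]$ is a zero of $m_0-\Gamma$.

When a new probe arrives, let $z_{t+1}:=z_t\pm2\ell_{t+1}$, with the sign chosen so that $I_{t+1}$ misses the probe. Before answering, redefine $m_k$ on $I_{t+1}$ by \eqref{eq:line} with $t+1$ in place of $t$. Interpolate linearly to the unchanged values at the endpoints of $I_t$. The old and new lines differ by a constant of size at most $2(1+\lambda)\ell_{t+1}\le\lambda\ell_t/4$, and both interpolation intervals have length at least $\ell_t/2$. So the slopes stay in $[\frac\lambda2,\frac{3\lambda}2]$, we still have $m_k\in\cF$, and no earlier answer changes.

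Let $t_k$ be the total number of probes of $m_k$. The final function $m_k-\Gamma$ is nondecreasing, vanishes at $z_{t_k}$, and has slope at least $\lambda$ on $I_{t_k}$. Hence $|m_k-\Gamma|\ge\lambda(\lambda/16)^{t_k}$ at every probed point. Step 4 applies to the final operator, so \eqref{eq:root} gives $t_k\ge\log(\lambda n/3)/\log(16/\lambda)$. The number of evaluations is at least $\frac12\sum_{k=1}^nt_k$, which proves the theorem.
\end{proof}

\section{Conclusion}

For nondegenerate fixed-step methods, no separate explicit analysis is needed: the multipliers of a quadratic guarantee determine an Extra-Gradient method with the same guarantee. For proofs that compare an iterate only with the zeros and with one earlier iterate, a single emulator works for all methods and horizons. Theorem \ref{thm:lower} shows that, within our class of emulators, a bounded cost per query is incompatible with preserving every inequality.

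Some questions remain. We have not optimized the constant $\frac1{25}$, and we do not claim that $\frac12$ is optimal. The lower bound uses adversarial queries, and it does not cover randomized procedures or procedures that return averages of operator values. We also do not settle the question in \cite{bc} of whether the algorithm proposed there improves on FEG in the worst case.

\appendix
\section{Appendix}\label{app}

We state the classical results used above. A map $R$ is \emph{$\beta$-cocoercive} on a set if $\ip{R(x)-R(x')}{x-x'}\ge\beta\|R(x)-R(x')\|^2$ there. Equivalently, $I-2\beta R$ is nonexpansive.

\begin{lemma}[Kirszbraun--Valentine \cite{val}]\label{lem:kirsz}
A Lipschitz map from a subset of $H$ to $H$ extends to $H$ with the same Lipschitz constant. Consequently, a $\beta$-cocoercive map on a subset of $H$ has a $\beta$-cocoercive extension to $H$, which is monotone and $\frac1\beta$-Lipschitz.
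\end{lemma}

\begin{lemma}[Multiplier rule {\cite[Theorem 28.2]{rock}}]\label{lem:lagrange}
Let $\mathcal K$ be a convex cone containing $0$ in a finite dimensional space, and let $\cP,Q_1,\dots,Q_n$ be linear. Suppose that $\cP\le0$ at every point of $\mathcal K$ where all $Q_i\ge0$, and that all $Q_i>0$ at some point of $\mathcal K$. Then there are $w_i\ge0$ such that $\cP+\sum_iw_iQ_i\le0$ on $\mathcal K$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.5]{xu}}]\label{lem:xu}
Let $s^k\ge0$ satisfy $s^{k+1}\le(1-\varepsilon^k)s^k+\varepsilon^kh^k$, where $\varepsilon^k\in[0,1]$, $\sum_k\varepsilon^k=+\infty$ and $\limsup_kh^k\le0$. Then $s^k\to0$.
\end{lemma}

\end{document}
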